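\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\nomi}{\mathbf{i}}
\newcommand{\dn}[1]{{\downarrow}#1.}
\newcommand{\HB}{\mathcal{H}(@,\downarrow)}
\newcommand{\K}{\mathbf{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\spy}{\mathrm{spy}}
\newcommand{\fus}{\mathrm{fus}}
\newcommand{\pure}{\mathrm{pure}}
\newcommand{\Iso}{\mathsf{Iso}}
\newcommand{\Fail}{\mathsf{Fail}}
\newcommand{\Lft}{\mathit{Left}}
\newcommand{\Rgt}{\mathit{Right}}
\newcommand{\Slot}{\mathit{Slot}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
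\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{Sahlqvist Axioms and Beth Definability\\ in Hybrid Logic with Binder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The present paper characterizes the axiomatic extensions $L$ of hybrid logic with binder $\HB$ that have a Sahlqvist axiomatization. Extend $L$ by a second modality, through which new worlds can inspect the worlds governed by $L$. We show that $L$ is Sahlqvist axiomatizable iff this extension has the Beth definability property, iff it has Craig interpolation. For axioms without nominals, the same holds for the fusion with a basic normal modality. These logics are also exactly those determined by an elementary class of frames. The second modality cannot be dropped from the interpolation criterion. Strong Kripke completeness is a strictly weaker condition, even for a single axiom.
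\end{abstract}

\section{Introduction}

\paragraph{Hybrid Logic with Binder}
The language $\HB$ adds three devices to modal logic: names for worlds, an operator $@$ for evaluating a formula at a named world, and a binder $\downarrow$ for naming the world of evaluation. It has the expressive power of the bounded fragment of first-order logic \cite{ABM}. An axiom containing propositional variables therefore behaves as a first-order scheme in derivations, but as a second-order condition on frames.

\paragraph{Correspondence and Completeness}
Sahlqvist theory looks for axioms for which this difference is harmless. Pure axioms, which contain no propositional variables, always give complete logics \cite{BtC,tC}. Without the binder, pure axioms and modal Sahlqvist axioms can be incomplete when used together \cite{tCMV}. Zhao \cite{Zh21} defined Sahlqvist inequalities for $\HB$ and computed their first-order correspondents, and in \cite{Zh22} proved completeness for the skeletal ones. These are sufficient conditions. The conclusion of \cite{Zh21} asks for a canonicity theory, and in particular which formulas are preserved by MacNeille completions.

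\paragraph{Interpolation and Definability}
A separate attraction of the binder is that it restores interpolation. Areces, Blackburn and Marx \cite{ABM} proved this for the basic logic. Blackburn and Marx \cite{BM} proved it for every elementary class that contains a frame exactly when it contains all its point-generated subframes; see also \cite[Chapter 9]{tC}. These results start from a first-order frame condition and arrive at interpolation.

\paragraph{Our contribution}
We prove a converse. Let $L$ be any axiomatic extension of the basic logic of $\HB$. Its \emph{spy extension} $L^{\spy}$ has a second modality $[S]$, and imposes the axioms of $L$ only on the worlds without $S$-successors. Theorem \ref{Thm:Main} shows that
\begin{center}
$L$ is Sahlqvist axiomatizable\\
iff $L^{\spy}$ has Craig interpolation\\
iff $L^{\spy}$ has the Beth property.
\end{center}
If the axioms of $L$ contain no nominals, then $L^{\spy}$ may be replaced by the fusion, that is, by the same axioms in a language with one unused modality. We assume neither that $L$ is Kripke complete nor that it is finitely axiomatizable. So, for nominal-free axioms and in the presence of an unused modality, the Beth property alone implies first-order definability and strong completeness. Modal logic behaves quite differently: the provability logic $\mathbf{GL}$ is not first-order definable, yet it has interpolation \cite{Bo}, and so does its fusion with the basic modal logic \cite{KW}.

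The same logics are those determined by an elementary class. They are also those preserved when the algebra of definable sets of a model is replaced by its MacNeille completion, which answers the question of \cite{Zh21} for these algebras. Two examples mark the limits of the theorem. With only one modality, a consistent logic can have interpolation and no frames at all (Example \ref{Ex:One}). A single axiom can give a strongly complete logic that no elementary class determines (Theorem \ref{Thm:Strong}).

\paragraph{Methods}
Sections \ref{Sec:Pers} and \ref{Sec:Pos} use standard methods: minimal valuations and van Benthem's substitution method \cite{vB}, and the model theory of the bounded fragment \cite{ABM,tC}. The main new step is Section \ref{Sec:Neg}. There we place an undefinable counter-valuation on a copy of part of a frame. The logic tolerates the counter-valuation on the copy, and it tolerates an isomorphism between the copy and the original, but it cannot tolerate both. To turn this into a failure of the Beth property we adapt a tree construction from abstract model theory \cite{Fr,MS}. The proof of Theorem \ref{Thm:Strong} is an application of Shelah's argument for the cofinality quantifier \cite{Sh}, in the form given by Casanovas and Ziegler \cite{CZ}.

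\paragraph{Structure of the paper}
Section \ref{Sec:Prelim} fixes the language and the logics. Section \ref{Sec:Sahl} recalls Sahlqvist sentences and states the main theorem, which is proved in Sections \ref{Sec:Pers}--\ref{Sec:Neg}. Section \ref{Sec:Ex} gives consequences and examples. Section \ref{Sec:Strong} treats strong completeness. Section \ref{Sec:Concl} lists what remains open.

\section{Preliminaries on hybrid logic with binder}\label{Sec:Prelim}

\subsection{Language and semantics}

Formulas of $\HB$ are built from propositional variables $p$, nominals $\nomi$ and state variables $x$ by the Boolean connectives, the modalities $\Diamond,\Box$, the binders $\dn{x}$, and the operators $@_\tau$, where $\tau$ is a nominal or a state variable. The \emph{bimodal} language also has $\langle S\rangle$ and $[S]$. Languages are countable except in Section \ref{Sec:Strong}. A \emph{sentence} has no free state variables. We write $\Prop(\phi)$ for the set of propositional variables of $\phi$, and call $\phi$ \emph{pure} if this set is empty.

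A frame is a pair $\F=(W,R)$, with a second relation $S$ in the bimodal case. A model $\M=(\F,V)$ assigns sets of worlds to propositional variables and worlds to nominals. An assignment $g$ sends state variables to worlds. A nominal or state variable is true exactly at its value, $@_\tau\phi$ is true iff $\phi$ is true at the value of $\tau$, and
\[
\M,g,w\Vdash\dn{x}\phi\quad\text{iff}\quad\M,g^x_w,w\Vdash\phi .
\]
The other clauses, and validity on a frame, are as usual. A class is \emph{elementary} if a set of first-order sentences defines it.

A set of worlds is \emph{definable} in $\M$ if it is the truth set $\llbracket\phi\rrbracket^{\M,g}$ for some $\phi$ and $g$. Thus parameters are allowed. It is \emph{purely definable} if $\phi$ can be taken pure; this depends only on $\F$. A \emph{ball} is a set $\Ball_k(w_0,\dots,w_m)$, consisting of the worlds reachable from one of $w_0,\dots,w_m$ in at most $k$ steps along $R$.

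We use two standard facts \cite{ABM,tC} throughout.

\begin{lemma}\label{Lem:Local}\leavevmode
\begin{enumerate}
\item (Locality) Let $\phi$ have modal depth at most $k$. Its truth value at $w$ does not change on passing to a submodel that contains every world within $k$ steps of $w$ or of the value of a nominal or free variable of $\phi$. Only steps along relations whose modalities occur in $\phi$ count.
\item Every first-order formula whose quantifiers range over successors of given worlds, or over balls around them, can be expressed in $\HB$. In particular, if $U$ is a ball, every subset of $U$ that is first-order definable with parameters in $(U,R)$ is purely definable.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 is an induction on $\phi$. For item 2, translate $Px$, $x=y$ and $Rxy$ by $@_xp$, $@_xy$ and $@_x\Diamond y$, translate $\exists y(Rxy\land\cdots)$ by $@_x\Diamond\dn{y}\cdots$, and do the same for $S$. An existential quantifier over a ball becomes a finite disjunction of formulas with prefixes $@_x\Diamond^j\dn{y}$
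\end{proof}

\subsection{Logics and their models}

Let $\K$ be the basic Hilbert system for $\HB$ in \cite[Section 9.4]{tC} (see also \cite{BtC,Zh22}), and let $\K_2$ be its bimodal version. They are sound and complete for the class of all frames. For a set $\Sigma$ of sentences, the \emph{logic} $\K+\Sigma$ is obtained by adding $\Sigma$ as axioms. The rules are modus ponens, necessitation for the boxes, $@$ and $\downarrow$, and capture-free substitution. We identify a logic with the set of sentences that it proves. The present subsection applies to both languages.

\begin{definition}
A model $\M=(\F,V)$ is a \emph{$\Sigma$-model} if every member of $\Sigma$ is true everywhere in $(\F,V')$, for every valuation $V'$ that sends the propositional variables to sets definable in $\M$. The values of the nominals under $V'$ are arbitrary.
\end{definition}

\begin{proposition}\label{Prop:Henkin}
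In a language of any cardinality, a set $\Gamma$ of sentences is consistent in $\K+\Sigma$ iff it is satisfiable in a $\Sigma$-model.
\end{proposition}

\begin{proof}
Soundness is routine. For substitution, note that the models $(\F,V')$ above are again $\Sigma$-models, since their definable sets are definable in $\M$.

Conversely, let $\Delta$ consist of the sentences obtained from substitution instances of members of $\Sigma$ by prefixing boxes, binders and $@$-operators. These are theorems, so $\Gamma\cup\Delta$ is consistent in $\K$. By completeness of $\K$ and first-order compactness, it is true at a world $w$ of some model. Pass to the submodel generated by $w$ and the values of the nominals. There a suitable prefix binds the free variables of an instance to any prescribed worlds. So $\Delta$ ensures that this submodel is a $\Sigma$-model.
\end{proof}

It follows that two axiomatizations of one logic have the same models in this sense, and the same frames. If $\Sigma$ is pure, the $\Sigma$-models are simply the models on frames validating $\Sigma$.

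\begin{definition}
A frame is a \emph{weak $\Sigma$-frame} if $\Sigma$ is true everywhere under all valuations by purely definable sets. The set $\Sigma$ is \emph{persistent} if every weak $\Sigma$-frame validates $\Sigma$.
\end{definition}

The frame of a $\Sigma$-model is a weak $\Sigma$-frame. Conversely, a weak $\Sigma$-frame becomes a $\Sigma$-model when all propositional variables are made empty. So persistence says that the frame of every $\Sigma$-model validates $\Sigma$, and it depends only on the logic. The definable sets of a model form an algebra containing all singletons, whose MacNeille completion is the full powerset algebra. Hence persistence is preservation under the MacNeille completions of these algebras.

\subsection{Interpolation and definability}

\begin{definition}
Let $L$ be the logic axiomatized by $\Sigma$, in either language.
\begin{itemize}
\item $L$ has \emph{Craig interpolation} if for all sentences $\alpha,\beta$ with $\alpha\to\beta\in L$ there is a sentence $\theta$ with $\Prop(\theta)\subseteq\Prop(\alpha)\cap\Prop(\beta)$ such that $\alpha\to\theta\in L$ and $\theta\to\beta\in L$.
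\item A sentence $\delta(p)$ \emph{implicitly defines} $p$ if $p\leftrightarrow p'$ holds everywhere in every $\Sigma$-model in which $\delta(p)$ and $\delta(p')$ hold everywhere. Here $p'$ is a fresh variable.
\item It \emph{explicitly defines} $p$ if there is a sentence $\theta$ with $\Prop(\theta)\subseteq\Prop(\delta)\setminus\{p\}$ such that $p\leftrightarrow\theta$ holds everywhere in every $\Sigma$-model in which $\delta(p)$ holds everywhere.
\item $L$ has the \emph{Beth property} if every sentence that implicitly defines a variable also explicitly defines it.
\end{itemize}
\end{definition}

The sentence $\theta$ may use any nominals and modalities, and the Beth property is the global, non-projective one. Since we derive consequences from these properties, taking them in weak forms strengthens the result.

\section{Sahlqvist logics}\label{Sec:Sahl}

In the present section we recall the syntactic class of \cite{Zh21} and state the main theorem. In a signed generation tree, the sign changes below $\neg$ and in the antecedent of $\to$, and is inherited otherwise. Signed nodes are classified as follows.

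\begin{center}
\begin{tabular}{|c|l|l|}
\hline
 & Outer & Inner\\
\hline
$+$ & $\lor\ \ \land\ \ \Diamond\ \ \neg\ \ \downarrow\ \ @$ & $\land\ \ \Box\ \ \neg\ \ \downarrow\ \ @$\\
$-$ & $\land\ \ \lor\ \ \Box\ \ \neg\ \ \downarrow\ \ @\ \ \to$ & $\lor\ \ \Diamond\ \ \neg\ \ \downarrow\ \ @$\\
\hline
\end{tabular}
\end{center}

\begin{definition}[cf.\ \cite{Zh21}]
A sentence $\phi\to\psi$ is \emph{Sahlqvist} if a critical sign can be chosen for each propositional variable so that the following holds. In the trees $+\phi$ and $-\psi$, the branch from any critically signed variable to the root passes through a (possibly empty) sequence of inner nodes, and then through outer nodes only.
\end{definition}

\begin{definition}
Let $L=\K+\Sigma$ be a logic in the language with one modality. Its \emph{fusion} is $L^{\fus}=\K_2+\Sigma$. Its \emph{spy extension} is $L^{\spy}=\K_2+\Sigma^{\spy}$, where $\Sigma^{\spy}$ consists of $[S]\bot\to\Box[S]\bot$ and, for each $\sigma\in\Sigma$ with nominals $\nomi_1,\dots,\nomi_m$, the sentence
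\[
\bigl([S]\bot\land @_{\nomi_1}[S]\bot\land\dots\land @_{\nomi_m}[S]\bot\bigr)\to\sigma .
\]
\end{definition}

Call a world \emph{old} if it has no $S$-successor. Then $\Sigma^{\spy}$ says that the old worlds are closed under $R$ and obey $\Sigma$. It says nothing about the other worlds.

\begin{theorem}\label{Thm:Main}
For any set $\Sigma$ of $\HB$-sentences in one modality and $L=\K+\Sigma$, the following are equivalent:
\begin{enumerate}
\item[(1)] $L$ is axiomatized by a set of Sahlqvist sentences;
\item[(2)] $L$ is axiomatized by a set of pure sentences;
\item[(3)] $\Sigma$ is persistent;
\item[(4)] $L$ is the set of sentences valid on some elementary class of frames;
\item[(5)] $L^{\spy}$ has Craig interpolation;
\item[(6)] $L^{\spy}$ has the Beth property.
\end{enumerate}
If no nominal occurs in $\Sigma$, they are also equivalent to each of:
\begin{enumerate}
\item[(7)] $L^{\fus}$ has Craig interpolation;
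\item[(8)] $L^{\fus}$ has the Beth property.
\end{enumerate}
When these conditions hold, the frames of $L$ form an elementary class, and $L$ is strongly complete for it.
\end{theorem}

\begin{proof}
A pure sentence $\pi$ is equivalent to the Sahlqvist sentence $\top\to\pi$, so (2) implies (1). Validity of a pure sentence is a first-order condition. Hence Proposition \ref{Prop:Henkin} shows that (2) implies (4) and the last assertion. The remaining implications are proved below:
\begin{itemize}
\item (1)$\Rightarrow$(3), (3)$\Rightarrow$(2) and (4)$\Rightarrow$(3) in Lemmas \ref{Lem:Sahl}, \ref{Lem:Pure} and \ref{Lem:Elem};
\item (3) implies (5)--(8) in Proposition \ref{Prop:Pos};
\item each of (5) and (6) implies (3), and so does each of (7) and (8) for nominal-free $\Sigma$, in Theorem \ref{Thm:Neg}.\qedhere
\end{itemize}
\end{proof}

\section{Persistence}\label{Sec:Pers}

In the present section we complete the proof that (1)--(4) are equivalent.

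\begin{lemma}\label{Lem:Sahl}
Every set of Sahlqvist sentences is persistent.
\end{lemma}

\begin{proof}
We show that if a Sahlqvist sentence $\phi\to\psi$ is refuted on a frame $\F$, then it is refuted by purely definable sets. These sets are closed under complement. So, replacing some variables by their negations, we may assume that all critical signs are $+$. The negation normal form of $\phi\land\neg\psi$ is then a formula $\chi$ of the grammar
\begin{align*}
\iota&::=p\mid\nu\mid\iota\land\iota\mid\Box\iota\mid @_\tau\iota\mid\dn{x}\iota,\\
\chi&::=\iota\mid\chi\land\chi\mid\chi\lor\chi\mid\Diamond\chi\mid @_\tau\chi\mid\dn{x}\chi,
\end{align*}
where $\nu$ ranges over formulas in which all propositional variables occur negatively.

We claim that if $(\F,V),g,w\Vdash\chi$, then there are purely definable sets $X_p\subseteq V(p)$ such that $(\F,V'),g,w\Vdash\chi$ whenever $V'$ agrees with $V$ on nominals and $X_p\subseteq V'(p)\subseteq V(p)$ for all $p$. Taking $V'(p)=X_p$ then proves the lemma.

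For a formula $\iota$, choose fresh state variables $y,z$ and define a pure formula $\mu_p(\iota)$ by
\begin{gather*}
\mu_p(p)=y,\qquad \mu_p(q)=\mu_p(\nu)=\bot\quad(q\neq p),\\
\mu_p(\iota\land\iota')=\mu_p(\iota)\lor\mu_p(\iota'),\qquad\mu_p(\Box\iota)=\Diamond\mu_p(\iota),\\
\mu_p(@_\tau\iota)=@_\tau\mu_p(\iota),\qquad\mu_p(\dn{x}\iota)=\dn{x}\mu_p(\iota).
\end{gather*}
Put $X_p=\{v:(\F,V),g^y_v,w\Vdash\mu_p(\iota)\}$. This set is defined by $\dn{y}@_z\mu_p(\iota)$ when $z$ denotes $w$. It satisfies the claim by induction on $\iota$, for all $g$ and $w$. Indeed, for $p$ it is $\{w\}$; the formulas $\nu$ stay true when the valuation shrinks; for $\land$ and $\Box$ it is the union of the sets belonging to the conjuncts or to the successors; and $@$ and $\downarrow$ only change $w$ or $g$.

For $\chi$ we continue the induction. We take unions for a conjunction, a true disjunct for a disjunction, and a witnessing successor for $\Diamond$. The cases $@$ and $\downarrow$ are as before.
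\end{proof}

Let $\Sigma^{\pure}$ be the set of pure sentences that are substitution instances of members of $\Sigma$.

\begin{lemma}\label{Lem:Pure}
In either language, a persistent set $\Sigma$ axiomatizes the same logic as $\Sigma^{\pure}$.
\end{lemma}

\begin{proof}
Clearly $\Sigma$ proves $\Sigma^{\pure}$. Parameters can be named by fresh nominals, so a frame validating $\Sigma^{\pure}$ is a weak $\Sigma$-frame, and hence validates $\Sigma$. By Proposition \ref{Prop:Henkin}, $\Sigma^{\pure}$ proves $\Sigma$.
\end{proof}

The next lemma is a form of the usual back-and-forth argument for the bounded fragment (cf.\ \cite{ABM,tC}). The \emph{generated part} of a pointed model $(\M,w)$ is the submodel generated by $w$ and the values of all nominals.

\begin{lemma}\label{Lem:Amalg}
In either language, let $P$ be a finite set of propositional variables, and let $(\M,w)$ and $(\N,v)$ satisfy the same sentences over $P$. Then there are elementarily equivalent pointed models $(\M',w')\equiv(\M,w)$ and $(\N',v')\equiv(\N,v)$, and an isomorphism between the frames of their generated parts that sends $w'$ to $v'$ and respects $P$ and the nominals.
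\end{lemma}

\begin{proof}
Regard the two pointed models as one first-order structure. Take a countable recursively saturated structure $(\M',w';\N',v')$ elementarily equivalent to it \cite[Section 2.4]{CK}. Call tuples $\bar a$ in $\M'$ and $\bar b$ in $\N'$ \emph{alike} if each formula $\theta(\bar x)$ over $P$ holds at $w'$ under $\bar a$ iff it holds at $v'$ under $\bar b$. The empty tuples are alike. Alike tuples stay alike when we append $w'$ and $v'$ (use $\dn{y}\theta$), or the two values of a nominal (substitute the nominal for $y$).

Suppose that $a$ is an $R$-successor of $a_j$. If $\theta(\bar x,y)$ holds under $\bar a a$, then $\dn{z}@_{x_j}\Diamond\dn{y}@_z\theta$ holds under $\bar a$, and hence under $\bar b$. So the recursive type saying ``$y$ is an $R$-successor of $b_j$, and $\bar aa$ and $\bar by$ are alike'' is finitely satisfiable, and therefore realized. The same holds for $S$, and with the two models exchanged. Every world of a generated part is reached by finitely many such steps, so a back-and-forth construction gives the isomorphism.
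\end{proof}

\begin{lemma}\label{Lem:Elem}
If $\K+\Sigma$ is the logic of an elementary class $\mathcal C$, then $\Sigma$ is persistent.
\end{lemma}

\begin{proof}
Suppose that $\sigma\in\Sigma$ is false at $w$ in a model $\M$ on a weak $\Sigma$-frame. A pure sentence true at $w$ remains true when all propositional variables are made empty. It is therefore consistent in $\K+\Sigma$, and so satisfiable on $\mathcal C$. By compactness, some $(\N,v)$ on a frame in $\mathcal C$ satisfies the same pure sentences as $(\M,w)$. Apply Lemma \ref{Lem:Amalg} with $P=\emptyset$, and copy the valuation of $\M'$ to the generated part of $\N'$. This refutes $\sigma$ on the frame of $\N'$, which belongs to $\mathcal C$, a contradiction.
\end{proof}

\section{From persistence to definability}\label{Sec:Pos}

This direction is essentially known \cite{BM,tC}. We include the proof for the definitions used here.

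\begin{proposition}\label{Prop:Pos}
In either language, a logic axiomatized by pure sentences has Craig interpolation and the Beth property. If $\Sigma$ is persistent and $L=\K+\Sigma$, then $L^{\spy}$ and $L^{\fus}$ are such logics.
\end{proposition}

\begin{proof}
Let $\Pi$ be pure. The class of frames validating $\Pi$ is elementary and closed under generated subframes.

Suppose that a theorem $\alpha\to\beta$ has no interpolant, and put $P=\Prop(\alpha)\cap\Prop(\beta)$. By compactness, $\neg\beta$ and all consequences of $\alpha$ over $P$ hold at some $(\N,v)$ on a $\Pi$-frame. By compactness again, $\alpha$ holds at some $(\M,w)$ on a $\Pi$-frame that satisfies the same sentences over $P$. Apply Lemma \ref{Lem:Amalg} and identify the two generated parts. Interpret $\Prop(\alpha)$ as in $\M'$ and the other variables as in $\N'$. This satisfies $\alpha\land\neg\beta$ on a $\Pi$-frame, a contradiction.

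Suppose that $\delta(p)$ does not explicitly define $p$, and put $P=\Prop(\delta)\setminus\{p\}$. The models on $\Pi$-frames in which $\delta$ holds everywhere form an elementary class. The same two uses of compactness, within this class, give $\M,w\Vdash p$ and $\N,v\Vdash\neg p$ that agree on all sentences over $P$. On the common generated part provided by Lemma \ref{Lem:Amalg}, interpret $p$ as in $\M'$, and interpret $p'$ as $p$ is interpreted in $\N'$. Then $\delta(p)$ and $\delta(p')$ hold everywhere, but $p$ and $p'$ differ. So $\delta$ does not implicitly define $p$.

Now let $\Sigma$ be persistent. By Lemma \ref{Lem:Pure}, it suffices to show that $\Sigma$ and $\Sigma^{\spy}$ are persistent in the bimodal language. For $\Sigma$, just forget $S$. Let $\G$ be a weak $\Sigma^{\spy}$-frame. Its old worlds, if there are any, form an $R$-generated subframe $\F$. By locality, every purely definable set of $\F$ is the trace of one of $\G$. So $\F$ is a weak $\Sigma$-frame and validates $\Sigma$. Hence $\G$ validates $\Sigma^{\spy}$.
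\end{proof}

\section{From definability to persistence}\label{Sec:Neg}

In the present section we prove the main implication.

\begin{theorem}\label{Thm:Neg}
If $\Sigma$ is not persistent and $L=\K+\Sigma$, then $L^{\spy}$ has neither the Beth property nor Craig interpolation. If moreover no nominal occurs in $\Sigma$, the same is true of $L^{\fus}$.
\end{theorem}

Fix a weak $\Sigma$-frame $\F=(W,R)$ and an axiom $\sigma\in\Sigma$ that is not valid on it. Let $\sigma$ have modal depth $d$, nominals $\nomi_1,\dots,\nomi_m$, and propositional variables among $q_1,\dots,q_n$, where $n\geq1$. Say that $\sigma$ is false at $w_0$ when $q_j$ denotes $Q_j$ and $\nomi_k$ denotes $w_k$. Put
\[
B=\Ball_d(w_0,\dots,w_m).
\]
By locality we may assume that $Q_j\subseteq B$, and $\sigma$ is also false at $w_0$ in the submodel on $B$.

\subsection{The implicit definition}

We use a variable $p$ and further propositional variables $h,\ell,r,o,s_0,\dots,s_n$, called \emph{markers}. Consider a world $u$ of any bimodal model. Let $\Lft$, $\Rgt$ and $\Slot_j$ be the sets of $S$-successors of $u$ that satisfy $\ell$, $r$ and $s_j$ respectively. The variable $p$ codes a relation and $n$ sets:
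\begin{align*}
F^p&=\{(a,b)\in\Lft\times\Rgt:\exists z\in\Slot_0\,(z\Vdash p,\ Sza,\ Szb)\},\\
Q^p_j&=\{b\in\Rgt:\exists z\in\Slot_j\,(z\Vdash p,\ Sbz)\}\qquad(1\leq j\leq n).
\end{align*}
By Lemma \ref{Lem:Local}(2) there are sentences, depending only on $\sigma$, with the following meanings at $u$.
\begin{itemize}
\item $\Iso(p)$: the relation $F^p$ is an isomorphism from $(\Lft,R)$ onto $(\Rgt,S)$; all members of $\Lft$ are old; and $\Ball_d(a)\subseteq\Lft$ whenever $F^p(a)$ satisfies $o$.
\item $\Fail(p)$: there are $b_0,\dots,b_m\in\Rgt$ satisfying $o$ such that $\sigma$ is false at $b_0$ on the frame $(\Rgt,S)$ when $q_j$ denotes $Q^p_j$ and $\nomi_k$ denotes $b_k$.
\end{itemize}
Let $\delta(p)$ be the sentence
\[
\bigl(h\land p\to\Iso(p)\bigr)\land\bigl(h\land\neg p\to\Fail(p)\bigr)\land\bigl(\neg h\to(p\leftrightarrow\langle S\rangle(h\land p))\bigr).
\]

\begin{lemma}\label{Lem:Implicit}
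In both $L^{\spy}$ and $L^{\fus}$, the sentence $\Iso(p)\to\neg\Fail(p')$ is a theorem, and $\delta(p)$ implicitly defines $p$.
\end{lemma}

\begin{proof}
Suppose that $\Iso(p)$ and $\Fail(p')$ hold at a world $u$, with witnesses $b_0,\dots,b_m$. Let $a_k$ and $X_j$ be the preimages of $b_k$ and $Q_j^{p'}$ under $F^p$. The sets $X_j$ are definable with parameter $u$. On $(\Lft,R)$, the axiom $\sigma$ is false at $a_0$ when $q_j$ denotes $X_j$ and $\nomi_k$ denotes $a_k$. Since $\Ball_d(a_0,\dots,a_m)\subseteq\Lft$, it is false on the whole frame under the same valuation. All the $a_k$ are old. So the model is neither a $\Sigma^{\spy}$-model nor a $\Sigma$-model, and Proposition \ref{Prop:Henkin} gives the first assertion.

Let $\delta(p)$ and $\delta(p')$ hold everywhere in a $\Sigma^{\spy}$-model or a $\Sigma$-model. At a world satisfying $h\land p\land\neg p'$ we would have $\Iso(p)\land\Fail(p')$, which is impossible. By symmetry, $p$ and $p'$ agree wherever $h$ holds. The last conjunct of $\delta$ then makes them agree everywhere.
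\end{proof}

\subsection{Two models that differ only in $p$}

Let $D$ be the disjoint union of $B\times B$ and $B\times\{1,\dots,n\}$. We write its elements as $(a,b)$ and $\langle b,j\rangle$ respectively. For each finite sequence $t$ of elements of $D$, take the following \emph{new worlds}:
\[
\text{a hub }H_t,\qquad\text{copies }C_{t,b}\ (b\in B),\qquad\text{slots }E_{t,e}\ (e\in D).
\]
The domain of our frame consists of $W$ and the new worlds. The relation $R$ is that of $\F$. The relation $S$ is given by listing the successors of each new world:
\begin{itemize}
\item $H_t$ sees all $a\in B$, all $C_{t,b}$ and all $E_{t,e}$;
\item $C_{t,b}$ sees $C_{t,b'}$ whenever $Rbb'$, and sees $E_{t,\langle b,j\rangle}$ for all $j$;
\item $E_{t,e}$ sees $H_{te}$, and if $e=(a,b)$ it also sees $a$ and $C_{t,b}$.
\end{itemize}
The marker $h$ holds at the hubs, $\ell$ on $B$, $r$ at the copies, $o$ at the copies $C_{t,w_k}$ ($0\leq k\leq m$), $s_0$ at the slots $E_{t,(a,b)}$, and $s_j$ at the slots $E_{t,\langle b,j\rangle}$. Put
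\[
D_1=\{(b,b):b\in B\},\qquad D_0=\{\langle b,j\rangle:b\in Q_j\}.
\]
For $\epsilon\in\{0,1\}$, give each sequence a label in $\{0,1\}$ by
\[
\lambda_\epsilon(\emptyset)=\epsilon,\qquad\lambda_\epsilon(te)=1\ \text{ iff }\ e\in D_{\lambda_\epsilon(t)}.
\]
In the model $\N_\epsilon$, the variable $p$ holds at $H_t$ iff $\lambda_\epsilon(t)=1$, at $E_{t,e}$ iff $\lambda_\epsilon(te)=1$, and nowhere else. All remaining propositional variables are empty, and all nominals denote $w_0$.

For the fusion, the new worlds must obey $\Sigma$ too. Let $\N^*_\epsilon$ be obtained from $\N_\epsilon$ by attaching to each new world $u$ its own copy $\{u\}\times W$ of $\F$, where $u$ is identified with $(u,w_0)$. The added worlds have no $S$-edges and satisfy no propositional variable. With respect to $R$, the frame of $\N^*_\epsilon$ is a disjoint union of copies of $\F$.

\begin{lemma}\label{Lem:Delta}
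The sentence $\delta(p)$ holds everywhere in $\N_\epsilon$ and in $\N^*_\epsilon$.
\end{lemma}

\begin{proof}
At $H_t$ we have $\Lft=B$ and $\Rgt=\{C_{t,b}:b\in B\}$. If $\lambda_\epsilon(t)=1$, then $F^p$ is the map $b\mapsto C_{t,b}$, so $\Iso(p)$ holds. If $\lambda_\epsilon(t)=0$, then $Q^p_j=\{C_{t,b}:b\in Q_j\}$, so $\Fail(p)$ holds with the witnesses $C_{t,w_k}$. The only hub seen by $E_{t,e}$ is $H_{te}$, and these two worlds agree on $p$. Every other world that is not a hub sees no hub and falsifies $p$.
\end{proof}

The key point is that, although the sets $Q_j$ are coded in these models, no formula can carry them back to $\F$.

\begin{lemma}\label{Lem:Key}
Let $X$ be definable in $\N_\epsilon$ or in $\N^*_\epsilon$, and let $Y\subseteq W$ be a ball. Then $X\cap Y=X'\cap Y$ for some set $X'$ purely definable in $\F$. In $\N^*_\epsilon$, the same holds for each attached copy $\{u\}\times W$, identified with $W$.
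\end{lemma}

\begin{proof}
Let $\N$ be the model in question and write $\lambda=\lambda_\epsilon$. Let $X=\llbracket\chi\rrbracket^{\N,g}$, where $\chi$ has modal depth $k$.

\emph{Step 1: truncation.} Give each world a \emph{base coordinate} in $W$. It is $a$ for $a\in W$ and for $(u,a)$, and it is $w_0$ for a new world. Give each world a \emph{level}. It is $0$ on $W$, and it is the length of $t$ for the new worlds with index $t$ and for the worlds attached to them. An $R$-step preserves the level and moves the base coordinate along $R$. An $S$-step raises the level by at most one, and ends at a world whose base coordinate is in $B$.

Choose a ball $U\subseteq W$ that contains every world within $k$ steps of $Y$, of $B$, or of the base coordinate of a parameter of $\chi$. Choose a number $l$ that exceeds by at least $k$ the levels of the parameters and of the copy of $\F$ under consideration. Let $\N^-$ be the submodel of the worlds of level at most $l$ whose base coordinate is in $U$. By locality, $\chi$ has the same truth values in $\N$ and in $\N^-$ on $Y$, or on its copy $\{u\}\times Y$.

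\emph{Step 2: interpretation.} Let $\mathcal A$ be the two-sorted structure whose sorts are
\[
\mathcal A_1=(U,R)\qquad\text{and}\qquad\mathcal A_0=\text{a disjoint copy of }(B,R,Q_1,\dots,Q_n),
\]
with no relations between the sorts. Note that $B$ is definable in $\mathcal A_1$ from $w_0,\dots,w_m$. We interpret $\N^-$ in $\mathcal A$ with parameters.

Call $a$ the \emph{left entry} of $(a,b)$, and call $b$ the \emph{right entry} of $(a,b)$, of $\langle b,j\rangle$ and of $C_{t,b}$. A world of $\N^-$ is described by a tuple and a shape. The tuple lists the entries of the terms of its index $t=e_1\cdots e_i$, then the entries of $e$ (for $E_{t,e}$) or the entry $b$ (for $C_{t,b}$), and then the base coordinate. An attached world uses the entries of the new world to which it is attached, and a world of $W$ has only its base coordinate. The shape records the rest: the kind of world, the kinds of $e_1,\dots,e_i,e$ together with their numbers $j$, and the labels of all initial segments of $t$. Since levels are bounded, there are finitely many shapes.

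Left entries and base coordinates are read in $\mathcal A_1$. Right entries are read in the sort named by the relevant label:
\begin{itemize}
\item the right entry of the term $e_{i'}$ of $t$ is read in $\mathcal A_{\lambda(e_1\cdots e_{i'-1})}$;
\item the right entry of $C_{t,b}$, and that of $e$ in $E_{t,e}$, is read in $\mathcal A_{\lambda(t)}$.
\end{itemize}
With this convention the recursion for $\lambda$ is definable. After the label $1$, the condition $e\in D_1$ is either false by the shape or an equation between two elements of $\mathcal A_1$. After the label $0$, the condition $e\in D_0$ is either false by the shape or a predicate $Q_j$ of an element of $\mathcal A_0$. So the tuples that occur with a given shape form a definable set, and $p$ is definable.

Equality, $R$, $S$ and the markers are also definable. Their definitions compare right entries, by equality or by $R$, only with right entries that follow the same initial sequence, and these are read in the same sort. They compare left entries and base coordinates only with left entries and base coordinates. Apart from that, they only test membership in $B$ and equality with some $w_k$, and these tests are available in each sort with parameters.

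Replacing each existential quantifier by a finite disjunction over shapes, we can therefore translate first-order formulas about $\N^-$ into formulas about $\mathcal A$. A world $a\in U$ is represented by $a\in\mathcal A_1$. A world $(u,a)$ is represented by $a\in\mathcal A_1$ together with the entries of $u$, which we take as parameters. Hence the set $X'$ of those $a\in U$ such that $\chi$ holds in $\N^-$ at $a$, respectively at $(u,a)$, is definable with parameters in $\mathcal A$.

\emph{Step 3: separating the sorts.} No relation connects the sorts of $\mathcal A$. By induction on formulas, every formula is therefore equivalent to a Boolean combination of formulas that each involve one sort only. Those involving $\mathcal A_0$ have fixed truth values once the parameters are fixed. So $X'$ is definable with parameters in $(U,R)$. By Lemma \ref{Lem:Local}(2) it is purely definable in $\F$, and by Step 1 it agrees with $X$ on $Y$.
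\end{proof}

\begin{lemma}\label{Lem:Good}
Both $\N_0$ and $\N_1$ are $\Sigma^{\spy}$-models. If no nominal occurs in $\Sigma$, then both $\N^*_0$ and $\N^*_1$ are $\Sigma$-models.
\end{lemma}

\begin{proof}
Every new world has an $S$-successor, because $n\geq1$. So the old worlds of $\N_\epsilon$ are those of $W$, and they are closed under $R$. Evaluate an axiom $\rho\in\Sigma$ at a world of $W$, with its nominals in $W$ and with definable sets as the values of its variables. By locality, only the traces of these sets on a certain ball $Y\subseteq W$ matter. By Lemma \ref{Lem:Key}, they are traces of purely definable sets of $\F$. Since $\F$ is a weak $\Sigma$-frame, $\rho$ is true.

Every world of $\N^*_\epsilon$ lies in an $R$-closed copy of $\F$. The truth of a nominal-free $\rho$ at this world depends only on a ball in that copy, so the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Neg}]
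By Lemma \ref{Lem:Implicit}, $\delta(p)$ implicitly defines $p$ in $L^{\spy}$. By Lemmas \ref{Lem:Delta} and \ref{Lem:Good}, $\N_0$ and $\N_1$ are $\Sigma^{\spy}$-models in which $\delta(p)$ holds everywhere. They have the same frame and agree on all symbols other than $p$, but they disagree on $p$ at $H_\emptyset$. So $\delta(p)$ does not explicitly define $p$.

Next, exchange the values of $p$ and $p'$ in $\N_0$. The result is a $\Sigma^{\spy}$-model satisfying $\Fail(p')$ at $H_\emptyset$, whereas $\N_1$ satisfies $\Iso(p)$ there. The two models agree on every sentence that contains neither $p$ nor $p'$. So the theorem $\Iso(p)\to\neg\Fail(p')$ has no interpolant.

For $L^{\fus}$, use $\N^*_0$ and $\N^*_1$ instead.
\end{proof}

\section{Consequences and examples}\label{Sec:Ex}

\begin{example}
Modal axioms contain no nominals. So if a set $\Sigma$ of modal formulas defines a non-elementary class, as the axioms of $\mathbf{GL}$ and of $\mathbf{Grz}$ do, then $\K_2+\Sigma$ lacks the Beth property.

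First-order definability alone is not enough. The logic $\mathbf{S4.1}$, which extends $\mathbf{S4}$ by $\Box\Diamond p\to\Diamond\Box p$, has an elementary class of frames. A purely definable subset of $(\mathbb Q,\leq)$ is invariant under the automorphisms that fix its parameters, so it contains or avoids a final segment. Thus $(\mathbb Q,\leq)$ is a weak frame for $\mathbf{S4.1}$. It does not validate $\mathbf{S4.1}$, so the Beth property fails here as well.
\end{example}

For a single axiom, interpolation reduces to one test case and can be recognized by a search.

\begin{corollary}
Let $L=\K+\{\sigma\}$.
\begin{enumerate}
\item Conditions (1)--(6) hold iff the single theorem $\Iso(p)\to\neg\Fail(p')$, constructed from $\sigma$, has an interpolant in $L^{\spy}$.
\item There is a procedure that halts on input $\sigma$ exactly when these conditions hold. It then outputs a finite pure axiomatization of $L$ and a first-order correspondent of $\sigma$.
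\item The set of such sentences $\sigma$ is $\Sigma^0_1$-complete, even among sentences without nominals.
\end{enumerate}
\end{corollary}

\begin{proof}
Item 1 follows from Theorem \ref{Thm:Main} and the proof of Theorem \ref{Thm:Neg}. For item 2, search for a derivation of $\sigma$ from finitely many members of $\{\sigma\}^{\pure}$. By Lemma \ref{Lem:Pure} and Theorem \ref{Thm:Main}, one exists exactly when the conditions hold. Output these pure sentences and the universal closure of the standard translation of their conjunction.

For item 3, we use the classical fact that unsatisfiability of first-order sentences about graphs is $\Sigma^0_1$-complete. Replacing each edge by a vertex with arrows to its two ends, we may restrict attention to sentences $\xi$ that imply that $R$ is asymmetric. Let $\sigma_\xi$ say the following of a world $u$: if the successors of $u$ that do not see $u$ form a model of $\xi$, and those that see $u$ form a nonempty dense strict linear order without endpoints, then $p$ is constant on a nonempty final segment of this order.

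If $\xi$ is unsatisfiable, then $\sigma_\xi$ is valid, and hence persistent. Otherwise, take the disjoint union of a model of $\xi$ and $(\mathbb Q,<)$. Add a world $u$ that sees all other worlds and is seen exactly by the rationals. The hypothesis of $\sigma_\xi$ holds at $u$ and nowhere else. By the automorphism argument of the preceding example, this is a weak $\{\sigma_\xi\}$-frame. It does not validate $\sigma_\xi$.
\end{proof}

The next example shows that (5) and (7) cannot be replaced by interpolation for $L$ itself.

\begin{example}\label{Ex:One}
Let $\Pi$ consist of pure nominal-free sentences saying that $R$ is transitive and that each successor set $R(u)$ is a nonempty dense strict linear order without endpoints. Let $\Sigma=\Pi\cup\{\Box\Diamond p\to\Diamond\Box p\}$ and $L=\K+\Sigma$. The last axiom says that $p$ is eventually constant on $R(u)$. A linear order without a last element splits into two cofinal sets, so $L$ has no frames. We show that $L$ is consistent and has Craig interpolation.

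\emph{Claim.} Suppose that a model on a $\Pi$-frame is generated by $v_1,\dots,v_m$, and that each propositional variable is eventually constant on each $R(v_k)$. Then it is a $\Sigma$-model.

Every $R(u)$ is a final segment of some $R(v_k)$. So it suffices to show that a formula with parameters is eventually constant on $R(v_k)$. Choose $a\in R(v_k)$ so large that $T=R(a)$ contains no parameter, the variables of the formula are constant on $T$, and $a\in R(v_j)$ whenever $R(v_j)$ meets $R(v_k)$. Then $T$ is closed under $R$, and each world outside $T$ sees all of $T$ or none of it. As $T$ is dense without endpoints, an Ehrenfeucht--Fra\"iss\'e game that fixes the complement of $T$ shows that the formula is constant on $T$. This proves the claim.

By the claim, the nonnegative rationals under $<$, with all variables empty, form a $\Sigma$-model. So $L$ is consistent and $\Sigma$ is not persistent.

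Now let $\alpha\to\beta\in L$. For $\chi\in\{\alpha,\beta\}$, let $m_\chi$ be the conjunction of the sentences $\Box\Diamond p\to\Diamond\Box p$ and $@_\nomi(\Box\Diamond p\to\Diamond\Box p)$, for $p\in\Prop(\chi)$ and $\nomi$ occurring in $\alpha$ or $\beta$. Then $\alpha\land m_\alpha\to(m_\beta\to\beta)$ is valid on all $\Pi$-frames. Indeed, given a countermodel, pass to the submodel generated by the current world and these nominals, and make all other variables empty. By the claim this is a $\Sigma$-model, and it refutes $\alpha\to\beta$. Proposition \ref{Prop:Pos} therefore gives an interpolant for the longer implication in $\K+\Pi$. Since $m_\alpha,m_\beta\in L$, it is an interpolant for $\alpha\to\beta$ in $L$.
\end{example}

\section{Strong completeness without Sahlqvist axioms}\label{Sec:Strong}

In the present section we show that strong completeness of $L$ cannot be added to the list in Theorem \ref{Thm:Main}.

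\begin{theorem}\label{Thm:Strong}
There is a sentence $\gamma$, with one modality, one propositional variable and no nominals, such that $\K+\{\gamma\}$ is strongly complete for its frames in languages of every cardinality, but satisfies none of the conditions of Theorem \ref{Thm:Main}.
\end{theorem}

Let $I$ and $J$ be nonempty linear orders without last elements. The \emph{grid} $\G(I,J)$ is the frame on the disjoint union of $\{*\}$, $I$, $J$ and $I\times J$ with the following edges. The world $*$ sees, and is seen by, every world. The relation is $<$ on $I$ and $\leq$ on $J$. Each pair $(a,b)$ sees $a$ and $b$.

In a grid, $*$ is the only world that sees everything, and the pairs are the worlds whose only predecessor is $*$. Of the remaining worlds, those in $I$ are irreflexive and those in $J$ are reflexive. So one first-order sentence defines the grids up to isomorphism.

Following the terminology of \cite{CZ}, in a slightly restricted form, we call $P\subseteq I\times J$ a \emph{connection} if
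\[
\forall a\,\exists b\,\forall b'\geq b\ P(a,b')\qquad\text{and}\qquad\forall b\,\exists a\,\forall a'\geq a\ \neg P(a',b).
\]
Let $\gamma$ say of a world $u$ that $\Ball_2(u)$ is closed under $R$, that it is a grid, and that the pairs in it satisfying $p$ do not form a connection. Such a sentence exists by Lemma \ref{Lem:Local}(2). In a grid every world reaches every other in two steps, so the frame of a $\{\gamma\}$-model is a disjoint union of grids.

\begin{lemma}\label{Lem:Cof}
If $I$ has cofinality $\omega$ and $J$ has uncountable cofinality, there is no connection. If both orders are countable, there is one.
\end{lemma}

\begin{proof}
Let $(a_n)$ be increasing and cofinal in $I$. In the first case, the first condition on a connection would give a single $b$ with $P(a_n,b)$ for all $n$, contrary to the second condition. In the second case, let $(b_n)$ be increasing and cofinal in $J$, and put $P(a,b)$ iff $a\leq a_n$ and $b_n\leq b$ for some $n$.
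\end{proof}

We use the $\kappa$-omitting types theorem \cite[Theorem 2.2.19]{CK}. It concerns a consistent theory $T$ in a language of cardinality $\kappa$ and a set $\Theta(y)$ of formulas. Suppose that no set of fewer than $\kappa$ formulas in $y$ is consistent with $T$ and implies $\Theta(y)$ modulo $T$. Then $T$ has a model of cardinality at most $\kappa$ that omits $\Theta$.

\begin{lemma}[cf.\ \cite{Sh,CZ}]\label{Lem:Ext}
Let $\mathcal G$ be a grid expanded by any number of unary predicates, in which no connection is first-order definable with parameters. Then $\mathcal G$ has an elementary extension with no connection at all.
\end{lemma}

\begin{proof}
The hypothesis is a first-order scheme, so it holds in all elementary extensions. Choose an uncountable regular $\kappa$ at least as large as $\mathcal G$ and its language. Form an elementary chain of length $\kappa$, adding an upper bound for the second order at each step. This gives an elementary extension $\mathcal G_0$ of size $\kappa$ whose second order $J_0$ has cofinality $\kappa$.

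Suppose that $\mathcal G_n$ has size $\kappa$ and that $J_n$ has cofinality $\kappa$. Let $T$ be its elementary diagram together with the sentences saying that a new constant $c$ lies in the first order, above every $a\in I_n$. Let $\Theta(y)$ say that $y$ lies in the second order, above every $b\in J_n$.

Suppose that fewer than $\kappa$ formulas are consistent with $T$ and imply $\Theta$. They have fewer than $\kappa$ finite conjunctions. Since $J_n$ has cofinality $\kappa$, one conjunction $\xi(c,y)$ implies $y>b$ modulo $T$ for cofinally many $b$, and hence for all $b\in J_n$. We may assume that $\xi$ includes the statement that $y$ lies in the second order. By consistency, $\mathcal G_n\models\exists y\,\xi(a,y)$ for cofinally many $a\in I_n$. By compactness, for each $b\in J_n$ we have $\mathcal G_n\models\forall y(\xi(a,y)\to y>b)$ for all sufficiently large $a\in I_n$. Hence
\[
P(a,b)\quad\text{iff}\quad\exists a'\geq a\ \exists y\leq b\ \xi(a',y)
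\]
defines a connection in $\mathcal G_n$, a contradiction.

So the omitting types theorem gives an elementary extension $\mathcal G_{n+1}$ of size $\kappa$ in which $I_n$ is bounded and $J_n$ is cofinal. In the union of the $\mathcal G_n$, the two orders have cofinalities $\omega$ and $\kappa$. Now apply Lemma \ref{Lem:Cof}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Strong}]
By Proposition \ref{Prop:Henkin}, a consistent set $\Gamma$ is true at a world of some $\{\gamma\}$-model $\M$. Regard propositional variables and nominals as unary predicates. Each grid of $\M$ is a ball, so its first-order definable subsets are definable in $\M$. Hence none of them is a connection. Replace each grid by the extension given by Lemma \ref{Lem:Ext}. Playing Ehrenfeucht--Fra\"iss\'e games in each component separately shows that the resulting disjoint union is an elementary extension of $\M$. So it satisfies $\Gamma$, and its frame validates $\gamma$. This proves strong completeness.

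By Lemma \ref{Lem:Cof}, $\G(\omega,\omega_1)$ validates $\gamma$, but its countable elementary subframes do not. So the frames of $\gamma$ do not form an elementary class, and all the conditions of Theorem \ref{Thm:Main} fail.
\end{proof}

\section{Conclusion}\label{Sec:Concl}

For $\HB$, having a Sahlqvist axiomatization is an intrinsic property of a logic. It is equivalent to persistence, to being determined by an elementary class, and to interpolation or the Beth property for the spy extension. For nominal-free axioms, the fusion can take the place of the spy extension. The property is strictly stronger than strong completeness.

Three questions are left open. First, we do not know whether (7) and (8) imply the other conditions when the axioms contain nominals; our proof needs disjoint copies of a frame, which such axioms may forbid. Second, the logic of Example \ref{Ex:One} is incomplete, and we do not know whether a Kripke complete logic with one modality can have interpolation without being Sahlqvist axiomatizable. Third, \cite{Zh21} also asks about preservation under canonical extensions, which we have not treated.

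\end{document}
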